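# Solving Hottopixx Models to Relative Accuracy Using Subproblems of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hottopixx methods extract $r$ endmembers from a hyperspectral image with $n$ pixels and $d$ bands by solving a linear program with about $n^2$ variables. Mizutani gave conditions under which a subproblem on a subset of the pixels solves this program, and left open how large the subset has to be. We show that $O(rd\varepsilon^{-2}\log(2rd/\varepsilon))$ pixels suffice for a $(1+\varepsilon)$-optimal solution on every normalized image. The bound does not depend on $n$, the noise, or the conditioning of the endmembers. It is optimal up to the logarithm when $r\ge2$ and $d$ is large relative to $r$ and $\varepsilon^{-2}$. In contrast, an exact solution can require a constant fraction of all pixels. We also give a randomized algorithm that finds the subset and a dual certificate with a number of small linear programs that is nearly linear in $n$.

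## I. Introduction

Each pixel of a hyperspectral image (HSI) records a mixture of the spectra of a few materials, called endmembers. Self-dictionary methods look for these spectra among the pixels themselves. Hottopixx, introduced by Bittorf et al. [1] and refined in [2], [3], does so through linear programming (LP). It is provably robust to noise, but its LP model $\mathsf H$ has one variable for each pair of pixels.

Mizutani [4] addressed this obstacle with the row and column expansion (RCE) algorithm. RCE solves $\mathsf H$ on an index set $\mathcal L$ and enlarges $\mathcal L$ until a primal condition (C1) and a dual condition (C2) hold. The main theorem of [4], Theorem 2 there, states that the solution then extends to an optimal solution of $\mathsf H$. It does not say that a small set $\mathcal L$ exists. The growth of $\mathcal L$ and the number of iterations are posed in [4] as open questions.

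We replace this conditional statement with an unconditional one that has a nearly optimal size bound. Our contributions are as follows.

*a) Bounding the size of the subproblem:* Every normalized HSI has a subproblem on $O(rd\varepsilon^{-2}\log(2rd/\varepsilon))$ pixels that solves $\mathsf H$ within a factor $1+\varepsilon$ (Theorem 1). Relative accuracy matters because the optimal value of $\mathsf H$ is at most twice the noise level, which can be arbitrarily small.

*b) Finding the subproblem efficiently:* A sampling variant of RCE finds such a solution together with a certificate (Theorem 3). Every LP that it solves has size polynomial in $r$, $d$, $1/\varepsilon$ and $\log n$.

*c) Establishing the limits of the approach:* The order $rd/\varepsilon^2$ is necessary. Moreover, (C1) and (C2) can force $|\mathcal L|\ge(n-2)/4$, even with two endmembers, six bands and arbitrarily small noise (Theorem 4).

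### A. Organization of This Paper

Sections II and III cover earlier work and the tools we use. Section IV recalls the model and its subproblems. Section V states the upper bounds and the algorithm, and Section VI states the lower bounds. All proofs are in the appendices.

## II. Related Work

*1) Self-Dictionary Methods:* The closest work is [4] and its sequel [5]. The sequel discards pixels that lie in the conical hull of the others, and proves that pixels near the endmembers survive when the noise is small relative to a conditioning parameter. That theorem bounds neither the number of surviving pixels nor the loss in the objective of $\mathsf H$. The first-order methods FGNSR [6] and MERIT [7] solve different, penalized models. We know of no earlier bound independent of $n$ on the number of nonzero rows needed for a $(1+\varepsilon)$-optimal solution of $\mathsf H$.

*2) Sparsification Methods:* Talagrand [8] sparsified sums $\sum_i|y^\top a_i|$ by repeated random halving. Cohen and Peng [9] made this algorithmic through Lewis weights, and Reis and Rothvoss [10] reached $O(d/\varepsilon^2)$ terms. Our problem involves the one-sided sums $\sum_i x_i(y^\top a_i)^+$. For these, Mai, Rao and Musco [11] obtain additive error in general, and relative error in terms of a balance parameter that is infinite for nonnegative data. These results also do not preserve the trace constraint of $\mathsf H$.

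We borrow halving from [8], a Lewis weight estimate from [9], and its use with the contraction principle from work such as [11]. The new ingredient is a decomposition of an arbitrary feasible solution (Lemma 2) that makes the error proportional to the objective value. It rests on Doeblin's classical regeneration argument for Markov chains. Clusters of weight close to one also appear, under a conditioning assumption, in the postprocessing of [2], [3].

Our algorithm uses Clarkson's reweighting technique [12], [13]. The sign argument in our lower bound follows ideas used for graph cuts [14], [15].

## III. Preliminaries

### A. Notation

Let $\mathcal N=\{1,\dots,n\}$ and $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$. We write $A(\mathcal L)$ for the submatrix with columns in $\mathcal L$, and $\|A\|_1=\max_j\|a_j\|_1$. We put $t^+=\max\{t,0\}$ and $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. The $i$th unit vector is $e_i$, and vector inequalities are entrywise. A matrix is *normalized* if it is nonnegative and each column sums to one. The letter $C$ denotes an absolute constant whose value may change between occurrences.

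### B. Tools from Probability and Convexity

Besides the inequalities of Hoeffding and Khintchine and Helly's theorem, we use three known facts.

- *Counting* (a standard consequence of the Sauer–Shelah lemma). Affine functions $\phi_1,\dots,\phi_s$ on $\mathbb R^D$ determine at most $(s+1)^D$ sets of the form $\{i:\phi_i(z)>0\}$.

- *Lewis weights* [9, Sections 2 and 3]. Let nonzero vectors $v_1,\dots,v_N$ span a space of dimension $D$. After a linear change of coordinates in this space, $v_i=w_iu_i$, where $w_i>0$, $\|u_i\|_2=1$ and $\sum_iw_iu_iu_i^\top=I$. In particular, $\sum_iw_i=D$. The weights $w_i$ can be computed within a factor of two in $\mathrm{poly}(N,D)$ operations.

- *Contraction* [16, Theorem 4.12]. Let $s_i$ be independent uniform signs, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For bounded $\mathcal T\subset\mathbb R^N$ and convex increasing $F:\mathbb R_+\to\mathbb R_+$,
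$$\mathbb E F\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_is_i\varphi_i(t_i)\Big|\Big)\le\mathbb E F\Big(\sup_{t\in\mathcal T}\Big|\sum_is_it_i\Big|\Big).$$

## IV. Hottopixx Models for Endmember Extraction

### A. Endmember Extraction of HSIs

In the linear mixing model (LMM) with pure pixels, $A=WH+V$. The $r$ columns of $W$ are the endmember signatures, $H$ is normalized and has every unit vector among its columns, and $V$ is noise.

Our upper bounds do not need this model. We assume only that $1\le r\le n$ and $\|A\|_1\le2$; the latter can be arranged by scaling. We set
$$\sigma=\max_{j}|\mathbf 1^\top a_j-1|.$$
Thus $\sigma=0$ when $A$ is normalized.

### B. The Model $\mathsf H$ and Its Subproblems

For $\mathcal L\subset\mathcal M\subset\mathcal N$ with $|\mathcal L|\ge r$, the subproblem of [4] has a variable $X$ indexed by $\mathcal L\times\mathcal M$:
$$\mathsf H(\mathcal L,\mathcal M):\quad\min\|A(\mathcal M)-A(\mathcal L)X\|_1\quad\text{s.t.}\quad\sum_{i\in\mathcal L}X(i,i)=r,\quad0\le X(i,j)\le X(i,i)\le1.$$
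The full model is $\mathsf H=\mathsf H(\mathcal N,\mathcal N)$.

We work with the diagonal of $X$. For $x\in\mathbb R^n_+$, let $h_x(y)=\sum_ix_i(y^\top a_i)^+$ and
$$f_j(x)=\min_{0\le\gamma\le x}\|a_j-A\gamma\|_1=\max_{\|y\|_\infty\le1}\big(y^\top a_j-h_x(y)\big).\tag{1}$$
The second equality is the minimax theorem. Each $f_j$ is convex and nonincreasing. Put
$$f(x)=\max_jf_j(x),\qquad\omega(x)=f(x)+\sigma,\qquad\mathcal X=\{x\in[0,1]^n:\mathbf 1^\top x\le r\}.$$

A *dual point on $\mathcal M$* is a matrix $Y=[y_j\mid j\in\mathcal M]$ with $\sum_j\|y_j\|_\infty\le1$. Define
$$c_i(Y)=\sum_{j\in\mathcal M}(y_j^\top a_i)^+,\qquad\Psi_{\mathcal L}(Y)=\sum_{j\in\mathcal M}y_j^\top a_j-\max_{\mathcal E\subset\mathcal L,\ |\mathcal E|\le r}\ \sum_{i\in\mathcal E}c_i(Y).$$

**Lemma 1.** *For nonempty $\mathcal L,\mathcal M\subset\mathcal N$, let $u(\mathcal L,\mathcal M)$ be the minimum of $\max_{j\in\mathcal M}f_j(x)$ over $x\in\mathcal X$ supported on $\mathcal L$.*

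*(i) $u(\mathcal L,\mathcal M)$ is the maximum of $\Psi_{\mathcal L}(Y)$ over dual points on $\mathcal M$.*

*(ii) If $\mathcal L\subset\mathcal M$ and $|\mathcal L|\ge r$, then $u(\mathcal L,\mathcal M)=\mathrm{opt}(\mathsf H(\mathcal L,\mathcal M))$.*

See Appendix A for the proof. Hence every $x\in\mathcal X$ and every dual point $Y$ satisfy
$$\Psi_{\mathcal N}(Y)\le\mathrm{opt}(\mathsf H)\le f(x).\tag{2}$$
Theorem 2 of [4] can be read in these terms. For an optimal primal–dual pair of $\mathsf H(\mathcal L,\mathcal L)$, conditions (C1) and (C2) make the right and left sides of (2), respectively, equal to $\mathrm{opt}(\mathsf H(\mathcal L,\mathcal L))$.

## V. Solving Hottopixx Models with Small Subproblems

### A. Size of the Subproblem

Our main result is the following.

**Theorem 1.** *For every $0<\varepsilon\le1$, there are sets $\mathcal L\subset\mathcal M\subset\mathcal N$ with*
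$$r\le|\mathcal L|\le C\,\frac{rd}{\varepsilon^2}\log\frac{2rd}{\varepsilon},\qquad|\mathcal M|\le2|\mathcal L|,$$
*for which the following hold.*

*(i) $\mathrm{opt}(\mathsf H)\le\mathrm{opt}(\mathsf H(\mathcal L,\mathcal N))\le(1+\varepsilon)\,\mathrm{opt}(\mathsf H)+\varepsilon\sigma$.*

*(ii) $\mathrm{opt}(\mathsf H(\mathcal L,\mathcal M))=\mathrm{opt}(\mathsf H(\mathcal L,\mathcal N))$, and some optimal solution of $\mathsf H(\mathcal L,\mathcal M)$ extends to a feasible solution of $\mathsf H$ with the same value and with zero rows outside $\mathcal L$.*

For normalized $A$, this is a $(1+\varepsilon)$-approximation. For an LMM with pure pixels, normalized $W$ and $\|V\|_1\le\nu\le1$, we have $\sigma\le\nu$, and choosing the pure pixels shows that $\mathrm{opt}(\mathsf H)\le2\nu$. The loss is then at most $3\varepsilon\nu$, however ill-conditioned $W$ is.

Theorem 1 follows from a statement about each pixel separately.

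**Theorem 2.** *Let $x\in\mathcal X$ have $N$ nonzero entries, and let $0<\varepsilon\le1$. There is $x'\in\mathcal X$ with at most $Crd\varepsilon^{-2}\log(2rd/\varepsilon)$ nonzero entries such that*
$$f_j(x')\le f_j(x)+\varepsilon\,\omega(x)\quad\text{for every }j\in\mathcal N.$$
*A randomized algorithm finds $x'$ with an expected $n\cdot\mathrm{poly}(N,r,d)$ arithmetic operations and LPs of size $\mathrm{poly}(N,d)$.*

Both theorems are proved in Appendix B. The difficulty is that an endmember typically receives total weight almost exactly one. Losing a fraction $\varepsilon$ of this weight can cost order $\varepsilon$, rather than $\varepsilon\,\omega(x)$. We therefore split $x$ into at most $2r$ cores and a remainder. After sampling, we restore the weight of each core and move a little weight from the remainder to the cores. This transfer pays for the sampling error that is not controlled by $\omega(x)$.

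### B. Description of the Sampling Algorithm

RCE adds all violating indices to $\mathcal L$. We instead double their weights and draw a new sample.

Suppose that a procedure maps a nonempty set $\mathcal R\subset\mathcal N$ to a set $\mathcal V$ of *violators*. We require that $\mathcal V\cap\mathcal R=\emptyset$ and that $\mathcal V$ belong to a fixed family of at most $F$ sets. For $0<\alpha<1$, the routine $\mathrm{Reweight}(\alpha)$ starts with unit weights on $\mathcal N$ and repeats the following round.

- Form $\mathcal R$ from $\lceil\alpha^{-1}\ln(2F)\rceil$ independent draws proportional to the weights, and compute $\mathcal V$.
- If $\mathcal V$ carries at most a fraction $\alpha$ of the total weight, *accept* the round and double the weights on $\mathcal V$.

It stops after $T=\lceil\alpha^{-1}\ln(2n)\rceil$ accepted rounds.

**Algorithm 1: Row generation for a column set $\mathcal M$ of size $m$.**

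1. Run $\mathrm{Reweight}(1/(4r(md+2)))$ with the following procedure.
   - Compute the lexicographically largest pair $(t,Y)$ such that $Y$ is a dual point on $\mathcal M$ and $t\le\Psi_{\mathcal R}(Y)$.
   - Let $\lambda$ be the $r$th largest of the numbers $c_i(Y)$, $i\in\mathcal R$, or zero if $|\mathcal R|<r$. Set $\mathcal V=\{i\notin\mathcal R:c_i(Y)>\lambda\}$.
2. Choose a round with $t=\Psi_{\mathcal N}(Y)$. Return $Y$ and a vector $x$ attaining $u(\mathcal R,\mathcal M)$.

**Algorithm 2: Row and column sampling for $\mathsf H$.** Let $\varepsilon'$ be a sufficiently small absolute multiple of $\varepsilon$.

1. Run $\mathrm{Reweight}(1/(12r))$ with the following procedure.
   - Maximize $y^\top a_j-\max_{i\in\mathcal R}y^\top a_i$ over $j\in\mathcal N$ and $\|y\|_\infty\le1$. Call the maximum $\nu(\mathcal R)$.
   - For the maximizer $y$, set $\mathcal V=\{l:y^\top a_l>\max_{i\in\mathcal R}y^\top a_i\}$.

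   Let $\mathcal S$ be the accepted sample with the smallest $\nu$.
2. Run $\mathrm{Reweight}(\varepsilon')$ with the following procedure.
   - Obtain $(x,Y)$ from Algorithm 1 with $\mathcal M=\mathcal R\cup\mathcal S$.
   - Obtain $x'$ from $x$ by Theorem 2 with accuracy $\varepsilon'$.
   - Set $\mathcal V=\{j:f_j(x')>\max_{i\in\mathcal R}f_i(x')\}$.
3. Average the accepted vectors $x'$ and apply Theorem 2 with accuracy $\varepsilon'$. Convert the result to a matrix $X$ as in Appendix A. Return $X$ and the accepted $Y$ with the largest $\Psi_{\mathcal N}(Y)$.

The violator tests in Algorithm 1 and in step 2 of Algorithm 2 play the roles of (C2) and (C1), respectively.

### C. Discussion on the Computational Cost

We count calls to an exact LP solver and real arithmetic operations, including square roots.

**Theorem 3.** *Algorithm 2 returns a dual point $Y$ and a feasible solution $X$ of $\mathsf H$ with $O(rd\varepsilon^{-2}\log(2rd/\varepsilon))$ nonzero rows. They always satisfy*
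$$\Psi_{\mathcal N}(Y)\le\mathrm{opt}(\mathsf H)\le\|A-AX\|_1\le(1+\varepsilon)\Psi_{\mathcal N}(Y)+\varepsilon\sigma.$$
*For some $Q=\mathrm{poly}(r,d,1/\varepsilon,\log n)$, every LP solved has at most $Q$ variables and constraints, and the expected number of LPs and other operations is at most $nQ$.*

The proof is in Appendix C.

## VI. Lower Bounds on the Size of the Subproblem

**Theorem 4.** *The matrices below can be chosen normalized and following the LMM with pure pixels and arbitrarily small $\|V\|_1$.*

*(i) Let $r\ge2$, $0<\varepsilon\le1/16$ and $d\ge\max\{2r,16\varepsilon^{-2}\}$. There is a matrix $A$ with $d$ rows for which every feasible solution of $\mathsf H$ of value at most $(1+\varepsilon)\,\mathrm{opt}(\mathsf H)$ has at least $10^{-5}rd/\varepsilon^2$ nonzero rows.*

*(ii) Let $r=2$, $d=6$ and $n=4m+2$ with $m\ge2$. There is a matrix $A$ for which every optimal solution of $\mathsf H$ has at least $m$ nonzero rows.*

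The proof is in Appendix D. On the matrices of part (ii), RCE ends with $|\mathcal L|\ge(n-2)/4$, whatever its initial set. Thus a size bound independent of $n$ is possible only for $\varepsilon>0$.

## VII. Concluding Remarks

We have determined, up to a logarithm and in the range of Theorem 4(i), how many pixels a subproblem needs in order to solve a Hottopixx model to relative accuracy. Closing the logarithmic gap and finding the right dependence on $\varepsilon$ for fixed $d$ remain open.

Two limitations should be noted. Our constants are large, and we have not tested the algorithm on real images. Also, the SVD preprocessing of [4] need not keep $\sigma$ small, so after that step our bound may give only additive accuracy.

## Appendix A. Proof of Lemma 1

**Part (i).** We have $\max_{j\in\mathcal M}\|a_j-A\gamma_j\|_1=\max_Y\sum_jy_j^\top(a_j-A\gamma_j)$. By the minimax theorem, we may exchange the maximum over $Y$ with the minimum over $x$ and $0\le\gamma_j\le x$. For fixed $Y$, minimizing over the $\gamma_j$ gives $\sum_jy_j^\top a_j-\sum_ix_ic_i(Y)$. Minimizing this over $x$ gives $\Psi_{\mathcal L}(Y)$.

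**Part (ii).** The diagonal $x$ of a feasible $X$ lies in $\mathcal X$, and $f_j(x)$ is at most the residual of column $j$.

Conversely, let $x\in\mathcal X$ be supported on $\mathcal L$. Raise its entries in $\mathcal L$, keeping them at most one, until they sum to $r$. This increases no $f_j$. Take minimizers $\gamma_j$ in (1). For $j\in\mathcal L$, move $\gamma_j$ along the segment toward $e_j$ until its $j$th entry is $x_j$. The other entries and the residual are multiplied by a number in $[0,1]$. The resulting columns form a feasible $X$ with residuals at most $f_j(x)$. ∎

## Appendix B. Proofs of Theorems 1 and 2

We need three lemmas. Lemma 2 decomposes $x$, Lemma 3 removes a quarter of its support, and Lemma 4 restores the bounds $x_i\le1$.

Fix $x\ge0$ with $\mathbf 1^\top x\le r$. Its entries may exceed one. Write
$$\omega=\omega(x),\qquad\eta=10^{-2},\qquad K=10^5,\qquad\omega_0=2/K.$$

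Suppose that $\omega<\omega_0$, and let $\gamma_j$ be a minimizer in (1). Summing the entries of $a_j-A\gamma_j$ gives
$$|\mathbf 1^\top\gamma_j-1|\le\frac{f(x)+2\sigma}{1-\sigma}\le3\omega.\tag{3}$$
Let $P$ have the columns $p_j=\gamma_j/\mathbf 1^\top\gamma_j$, and put $\kappa=1-3\omega$. Then $P$ is normalized, and
$$\kappa p_j\le x,\qquad\|a_j-Ap_j\|_1\le7\omega.\tag{4}$$

For $\|y\|_\infty\le1$, write
$$\phi_i=y^\top a_i,\qquad M=\max_i\phi_i,\qquad D_i=M-\phi_i,\qquad\Sigma=h_x(y)-M+2\omega.$$
By (1), $\Sigma\ge\omega$. We call $y$ a *peak* if $M>K\omega$ and $h_x(y)<(1+\eta)M$.

**Lemma 2.** *There are disjoint sets $\mathcal C_1,\dots,\mathcal C_q\subset\mathcal N$ with $0\le q\le2r$, and a decomposition $x=g+\xi$ with $g,\xi\ge0$, such that $g$ vanishes outside these sets and $g(\mathcal C_k)\ge1/3$ for each $k$. For every peak $y$, some $k$ satisfies the following.*

*(i) $\sum_{i\in\mathcal C_k}g_iD_i\le C\omega$ and $G:=\sum_{i\in\mathcal C_k}g_i\phi_i^+\ge M-C\omega$.*

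*(ii) $x_i\phi_i^+\le Cx_i\Sigma+\xi_iM$ for every $i\notin\mathcal C_k$.*

*Proof.* If $\omega\ge\omega_0$, there are no peaks because $M\le2$, and we take $q=0$. Assume $\omega<\omega_0$.

**Clusters.** Let $B(j,t)=\{i:\|p_i-p_j\|_1\le t\}$. Call $j$ a *center* if $p_j(B(j,10\eta))\ge1-\eta$. Choose a maximal family of centers $j_1,\dots,j_q$ whose columns $p_{j_k}$ are pairwise more than $20\eta$ apart.

The sets $B(j_k,10\eta)$ are disjoint, so these columns are in fact at least $2(1-2\eta)$ apart. Hence the sets $\mathcal C_k=B(j_k,30\eta)$ are disjoint. By (4), $x(\mathcal C_k)\ge1/2$, so $q\le2r$. Also,
$$p_j(\mathcal C_k)\ge1-16\eta\quad\text{for }j\in\mathcal C_k.\tag{5}$$

**A common lower bound.** Fix $k$ and let $\rho=p_{j_k}$. For $l\in\mathcal C_k$, put $E_{il}=(1-P_{il}/\rho_i)^+$, with $E_{il}=0$ if $\rho_i=0$. Then $P_{il}\ge\rho_i(1-E_{il})\ge0$ and $\sum_i\rho_iE_{il}\le15\eta$. For $j\in\mathcal C_k$, it follows that
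$$(P^2)_{ij}\ge\rho_i\sum_{l\in\mathcal C_k}\rho_l(1-E_{il}-E_{lj})\ge\rho_i\Big(1-16\eta-\sum_{l\in\mathcal C_k}\rho_lE_{il}\Big).$$
The right side does not depend on $j$. Its sum over $i\in\mathcal C_k$ is at least $(1-\eta)(1-16\eta)-15\eta>1/2$.

Thus there is a probability vector $\beta_k$ supported on $\mathcal C_k$ such that, for all $j\in\mathcal C_k$,
$$P^2e_j=\tfrac12\beta_k+\tfrac12\zeta_j$$
with a probability vector $\zeta_j$. By (4), $\kappa\beta_k/2\le x$. Setting $\bar a_k=A\beta_k$, we also get
$$\big\|a_j-\tfrac12\bar a_k-\tfrac12A\zeta_j\big\|_1\le14\omega\quad\text{for }j\in\mathcal C_k.\tag{6}$$

Substitute (6) repeatedly for the columns of $A$ indexed by $\mathcal C_k$ that occur in $A\zeta_j$. After $t$ uses of (6), their total coefficient is at most $2^{-t}$. In the limit,
$$\Big\|a_j-(1-\theta_j)\bar a_k-\sum_{i\notin\mathcal C_k}b_{ij}a_i\Big\|_1\le28\omega,\tag{7}$$
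where $b_{ij}\ge0$ and $\theta_j=\sum_ib_{ij}\le1/2$.

**The decomposition.** Let $\pi_k=P\beta_k$, so that $\kappa\pi_k\le x$. Define
$$g_i=\kappa(1-\theta_i)\pi_k(i)\quad\text{for }i\in\mathcal C_k,$$
and $g_i=0$ outside the clusters. Put $\xi=x-g$. Then $\xi_i\ge\theta_ix_i$ on the clusters. By (5), $g(\mathcal C_k)\ge\kappa(1-16\eta)/2\ge1/3$.

**Locating a peak.** Let $y$ be a peak. By (4),
$$\sum_iP_{ij}D_i\le D_j+7\omega.\tag{8}$$
Put $\mathcal U=\{j:D_j\le\eta M\}$ and $z_i=x_i\phi_i^+/M$. For $j\in\mathcal U$,
$$\sum_i\min\{P_{ij},z_i\}\ge\kappa\sum_iP_{ij}\phi_i^+/M\ge\kappa(1-\eta-7/K)\ge1-2\eta.$$
Since $\mathbf 1^\top z<1+\eta$, this gives $\|p_j-z\|_1\le5\eta$.

Choose $j^*$ with $D_{j^*}=0$. Then $\mathcal U\subset B(j^*,10\eta)$. By (8) and Markov's inequality, $p_{j^*}(\mathcal U)\ge1-7/(\eta K)\ge1-\eta$. So $j^*$ is a center. By maximality, $j^*\in B(j_k,20\eta)$ for some $k$, and therefore $\mathcal U\subset\mathcal C_k$.

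**Part (i).** Applying $y$ to (6) with $j=j^*$ gives $M-y^\top\bar a_k\le28\omega$. By (8), $\sum_i\pi_k(i)D_i\le35\omega$, which proves the first claim.

Outside $\mathcal C_k$ we have $D_i>\eta M$. Hence (7) gives $\theta_j\eta M\le D_j+28\omega$ for $j\in\mathcal C_k$. Consequently,
$$M(1-g(\mathcal C_k))\le6\omega+M\pi_k(\mathcal N\setminus\mathcal C_k)+M\sum_{j\in\mathcal C_k}\pi_k(j)\theta_j\le6\omega+\frac{63\omega}{\eta}.$$
Since $G\ge Mg(\mathcal C_k)-35\omega$, the second claim follows.

**Part (ii).** If $i$ is in no cluster, then $\xi_i=x_i$ and the claim is clear. Let $i\in\mathcal C_l$ with $l\ne k$. By $\kappa\beta_l/2\le x$ and part (i),
$$\tfrac\kappa2\,y^\top\bar a_l\le\sum_{j\in\mathcal C_l}x_j\phi_j^+\le h_x(y)-G\le C\Sigma.$$
Now (7) for the cluster $\mathcal C_l$ gives $\phi_i^+\le C\Sigma+\theta_iM$. Multiply by $x_i$ and use $\theta_ix_i\le\xi_i$. ∎

**Lemma 3.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that $x$ has $N\ge2$ nonzero entries and $\delta:=\sqrt{rd\ln N/N}\le\delta_0$. A random construction yields, with probability at least $1/2$, a vector $x'\ge0$ with at most $3N/4$ nonzero entries such that*
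$$\mathbf 1^\top x'\le r,\qquad\|x'\|_\infty\le(1+C\delta)\max\{1,\|x\|_\infty\},\qquad f_j(x')\le f_j(x)+C\delta\omega\ \text{ for all }j.$$

*Proof.* A small $\delta_0$ makes $N/(rd)$ larger than any prescribed constant. Take the decomposition of Lemma 2, and put $\tau=\mathbf 1^\top\xi\le r$.

In each cluster separately, let $w_i$ be the Lewis weights of the vectors $g_i(a_i,1)\in\mathbb R^{d+1}$ with $g_i>0$. Set $w_i=0$ when $g_i=0$. Then $\sum_iw_i\le4rd$. Let $\hat w_i$ approximate $w_i$ within a factor of two, and let $\mathcal I$ consist of the indices in the support of $x$ with
$$x_i\le10r/N,\qquad\xi_i\le10\tau/N,\qquad\hat w_i\le80rd/N.$$
Each condition excludes at most $N/10$ indices, so $|\mathcal I|\ge0.7N$. On $\mathcal I$ we have $w_i\le\bar w:=160rd/N$.

Draw independent uniform signs $s_i$ for $i\in\mathcal I$, and set $s_i=0$ elsewhere. Let $x^{(0)}=x$. For $k\ge1$, let $x^{(k)}$ be $x$ minus the restriction of $g$ to $\mathcal C_k$.

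**Concentration.** We claim that each of the following events has probability at least $0.9$.

- **(E1)** At least $N/4$ signs are negative, $|\sum_is_i\xi_i|\le C\delta\tau$, and $|\sum_{i\in\mathcal C_k}s_ig_i|\le C\delta g(\mathcal C_k)$ for all $k$.

- **(E2)** For all $y$ and $0\le k\le q$, the numbers $z_i=x_i^{(k)}\phi_i^+$ satisfy
$$\Big|\sum_is_iz_i\Big|\le C\Big(d\ln N\cdot\max_{i\in\mathcal I}z_i\cdot\sum_iz_i\Big)^{1/2}.$$

- **(E3)** For all $y$ with $M>0$ and $1\le k\le q$,
$$\Big|\sum_{i\in\mathcal C_k}s_ig_i\min\{D_i,M\}\Big|\le C\delta\sum_{i\in\mathcal C_k}g_iD_i.$$

For (E1), apply Hoeffding's inequality and a union bound. Here $q\le N$, $\sum_{\mathcal I}\xi_i^2\le10\tau^2/N$ and $\sum_{\mathcal I\cap\mathcal C_k}g_i^2\le30r\,g(\mathcal C_k)^2/N$.

For (E2), consider the sets $\mathcal J_t=\{i\in\mathcal I:z_i>t\}$ with $t\ge0$. As $k$, $y$ and $t$ vary, there are at most $(q+1)(N+1)^{d+1}$ of them. By Hoeffding's inequality, with probability at least $0.9$ they all satisfy $|\sum_{\mathcal J_t}s_i|\le C(|\mathcal J_t|\,d\ln N)^{1/2}$. Integrate over $0\le t\le\max_{\mathcal I}z_i$ and apply the Cauchy–Schwarz inequality.

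For (E3), fix $k$ and restrict all indices to those $i\in\mathcal C_k$ with $g_i>0$. Let $\mathcal T$ be the set of vectors $t$ with $\|t\|_1\le1$ and $t_i=g_i(a_i,1)^\top b$ for some $b$. In Lewis coordinates, $t_i=w_iu_i^\top b'$ with $b'=\sum_jt_ju_j$. Therefore
$$\sup_{t\in\mathcal T}\Big|\sum_is_it_i\Big|\le\max_j\Big|\sum_is_iw_iu_i^\top u_j\Big|.$$
Each sum on the right has squared coefficients adding up to at most $\bar w$. For fixed $L\ge0$, let
$$Z_L=\sup_{t\in\mathcal T}\Big|\sum_is_i\min\{t_i,g_iL\}\Big|.$$
Contraction gives $\mathbb E e^{\mu Z_L/2}\le2Ne^{\mu^2\bar w/2}$ for every $\mu>0$. Hence $\Pr(Z_L>v)\le2Ne^{-v^2/(8\bar w)}$. With probability at least $0.9$, we thus have $Z_L\le C\delta$ for all clusters and all grid points $L=l/(N^2g_i)$, $l=0,\dots,N^2$.

Now take $y$ with $M>0$. If $\sum_ig_iD_i=0$, then (E3) is trivial. Otherwise, scale $D$ and $M$ together so that this sum is one. Then $t=(g_iD_i)_i$ lies in $\mathcal T$ and has entries in $[0,1]$. Round $M$ down to the nearest grid point. This leaves $\min\{t_i,g_iM\}$ unchanged if $g_iM\ge1$, and otherwise changes it by at most $N^{-2}$. The total change is at most $1/N\le\delta$, which proves (E3).

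**Construction.** Assume that all three events hold. Let $y$ be a peak, let $k$ be given by Lemma 2, and put $z_i=x^{(k)}_i\phi_i^+$. On $\mathcal C_k$ we have $z_i\le\xi_iM$. Lemma 2 therefore gives
$$\sum_iz_i=h_x(y)-G\le C\Sigma,\qquad\max_{i\in\mathcal I}z_i\le\frac{10r}{N}\Big(C\Sigma+\frac{\tau M}{r}\Big).$$
By (E2), there is an absolute constant $C_1$ such that
$$\Big|\sum_is_iz_i\Big|\le C_1\delta\,(\Sigma+\tau M/r).\tag{9}$$

Set $\lambda=C_1\delta$, $\tilde g_i=(1+s_i)g_i$ and $\tilde\xi_i=(1+s_i)\xi_i$. Define
$$\alpha_k=\Big(1+\frac{\lambda\tau}{r}\Big)\frac{g(\mathcal C_k)}{\tilde g(\mathcal C_k)}\quad(1\le k\le q),\qquad\alpha_0=(1-\lambda)\frac{\tau}{\mathbf 1^\top\tilde\xi},$$
with $\alpha_0=1$ if $\tau=0$. Let $x'_i=\alpha_k\tilde g_i+\alpha_0\tilde\xi_i$ on $\mathcal C_k$, and $x'_i=\alpha_0\tilde\xi_i$ outside the clusters.

By (E1), all the factors $\alpha_k$ lie within $C\delta$ of one, and $x'$ has at most $3N/4$ nonzero entries. Since $\mathbf 1^\top g\le r$,
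$$\mathbf 1^\top x'=(1+\lambda\tau/r)\,\mathbf 1^\top g+(1-\lambda)\tau\le\mathbf 1^\top x.$$
Also $x'_i\le30r/N\le1$ on $\mathcal I$, and $x'_i\le(1+C\delta)x_i$ elsewhere.

**Error.** By (1), it remains to show that, whenever $\|y\|_\infty\le1$ and $M>0$,
$$h_{x'}(y)\ge\min\{h_x(y),M\}-C\delta\omega.\tag{10}$$

First, suppose that $y$ is not a peak. Event (E2) with $k=0$ and $\max_{\mathcal I}z_i\le10rM/N$ gives
$$h_{x'}(y)\ge h_x(y)-C\delta\,(h_x(y)+M).$$
If $h_x(y)\ge(1+\eta)M$, the right side is at least $M$ for small $\delta_0$. Otherwise $M\le K\omega$ and $h_x(y)\le2K\omega$. In both cases (10) holds.

Next, suppose that $y$ is a peak, with $k$ and $z$ as in (9). Since $\phi_i^+=M-\min\{D_i,M\}$, events (E1) and (E3) and Lemma 2(i) give
$$\frac{g(\mathcal C_k)}{\tilde g(\mathcal C_k)}\sum_{i\in\mathcal C_k}\tilde g_i\phi_i^+=Mg(\mathcal C_k)-\frac{g(\mathcal C_k)}{\tilde g(\mathcal C_k)}\sum_{i\in\mathcal C_k}\tilde g_i\min\{D_i,M\}\ge G-C\delta\omega.$$
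Multiplying by $1+\lambda\tau/r$ and using $G\ge M-C\omega$, we obtain
$$\alpha_k\sum_{i\in\mathcal C_k}\tilde g_i\phi_i^+\ge G+\lambda\tau M/r-C\delta\omega.$$
By (9), the rest of $h_{x'}(y)$ is at least
$$(1-C\delta)\sum_i(1+s_i)z_i\ge h_x(y)-G-C\delta\Sigma-\lambda\tau M/r.$$
When we add these two bounds, the terms $\lambda\tau M/r$ cancel. Thus
$$h_{x'}(y)\ge h_x(y)-C\delta\Sigma=(1-C\delta)h_x(y)+C\delta M-2C\delta\omega.$$
This implies (10) once $C\delta_0\le1$. ∎

**Lemma 4.** *Suppose that $\|x\|_\infty\le1+\epsilon$ with $0<\epsilon\le1/2$. There is $x'\in\mathcal X$ with at most $r$ more nonzero entries than $x$ such that $f_j(x')\le f_j(x)+C\epsilon\omega$ for all $j$.*

*Proof.* If $\omega\ge\omega_0$, take $x'=x/(1+\epsilon)$. Each residual grows by at most $2\epsilon\le K\epsilon\omega$.

Otherwise, let $\mathcal J_i=\{j:\gamma_j(i)>1\}$. By (3), these sets are disjoint. For $j\in\mathcal J_i$, (3) also gives $\|\gamma_j-e_i\|_1\le3\omega$, and hence $\|a_j-a_i\|_1\le7\omega$.

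Start with $x'_i=\min\{x_i,1\}$. Every column outside $\bigcup_i\mathcal J_i$ keeps its representation $\gamma_j$. At most $r$ of the sets $\mathcal J_i$ are nonempty, and we treat each of them as follows.

- If some $t\in\mathcal J_i$ has $x_t\le1-\epsilon$, add $x_i-1$ to $x'_t$. For each $j\in\mathcal J_i$, move the coefficient $\gamma_j(i)-1$ from $i$ to $t$. The residual grows by at most $7\epsilon\omega$.
- Otherwise, each $j\in\mathcal J_i$ can use $(1-\epsilon)e_j+\epsilon e_i\le x'$, whose residual is at most $7\epsilon\omega$.

By disjointness, no entry is increased twice, so $x'\in\mathcal X$. ∎

**Proof of Theorem 2.** Let $N_0=C_2\,rd\varepsilon^{-2}\ln(2rd/\varepsilon)$ with a large absolute constant $C_2$. Apply Lemma 3 as long as the support has more than $N_0$ elements. The support sizes decrease geometrically, so the values of $\delta$ add up to at most
$$\Delta=C\sqrt{rd\ln N_0/N_0}.$$
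The choice of $C_2$ makes $\Delta/\varepsilon$ smaller than any prescribed constant.

Each step multiplies $\omega$ and $\max\{1,\|x\|_\infty\}$ by at most $1+C\delta$. Hence $\omega$ never exceeds twice its initial value, each $f_j$ grows by at most $C\Delta\,\omega(x)$ in total, and the final entries are at most $1+C\Delta$. Lemma 4 now gives the required vector.

As for the cost, $P$ is obtained from $n$ LPs. Its columns are supported on the support of $x$, so the centers, clusters and vectors $\beta_k$ take $n\cdot\mathrm{poly}(N,r)$ operations. We need $\theta_j$ only on that support, where it is the unique solution of
$$2\theta_j=\zeta_j(\mathcal N\setminus\mathcal C_k)+\sum_{i\in\mathcal C_k}\zeta_j(i)\theta_i.$$
The conclusion of Lemma 3 can be checked with $n$ more LPs, and we repeat a step if it fails. There are $O(\log N)$ steps, each taking at most two trials in expectation. ∎

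**Proof of Theorem 1.** Apply Theorem 2 to a minimizer of $f$ over $\mathcal X$. Let $\mathcal L$ be the support of the result, enlarged to $r$ elements if necessary. Lemma 1(ii) gives part (i).

For part (ii), put $u=\mathrm{opt}(\mathsf H(\mathcal L,\mathcal N))$. Consider the polytope of vectors $x\in\mathcal X$ supported on $\mathcal L$ with $\mathbf 1^\top x=r$. It has dimension at most $|\mathcal L|-1$, and its convex subsets $\{f_j<u\}$, $j\in\mathcal N$, have empty intersection. By Helly's theorem, some $|\mathcal L|$ or fewer of them already have empty intersection. Add their indices to $\mathcal L$ to form $\mathcal M$. Then $\mathrm{opt}(\mathsf H(\mathcal L,\mathcal M))=u$.

An optimal solution of $\mathsf H(\mathcal L,\mathcal N)$ therefore restricts to an optimal solution of $\mathsf H(\mathcal L,\mathcal M)$. Padding the former with zero rows gives the extension. ∎

## Appendix C. Proof of Theorem 3

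We first record the standard property of reweighting.

**Lemma 5.** *The routine $\mathrm{Reweight}(\alpha)$ takes at most $2T$ rounds in expectation. Every index is a violator in at most $3\alpha T$ accepted rounds.*

*Proof.* A fixed set of relative weight greater than $\alpha$ is missed by the sample with probability at most $1/(2F)$. Since $\mathcal V\cap\mathcal R=\emptyset$, each round is accepted with probability at least $1/2$.

The final total weight is at most $n(1+\alpha)^T\le e^{2\alpha T}$. An index doubled $t$ times has weight $2^t$, so $t\le3\alpha T$. ∎

Let $x^*$ minimize $f$ over $\mathcal X$, and put $\omega_*=\mathrm{opt}(\mathsf H)+\sigma$.

**Algorithm 1.** Let $\mathcal Q_{\mathcal R}$ be the convex set of pairs $(t,Y)\in\mathbb R^{md+1}$ such that $Y$ is a dual point and $t\le\Psi_{\mathcal R}(Y)$. Then $\mathcal Q_{\mathcal N}=\bigcap_{|\mathcal E|\le r}\mathcal Q_{\mathcal E}$.

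The points lexicographically larger than the maximum of $\mathcal Q_{\mathcal N}$ form a convex set. By Helly's theorem, this set misses the intersection of some $md+2$ or fewer of the sets $\mathcal Q_{\mathcal E}$. Let $\mathcal B$ be the union of the corresponding sets $\mathcal E$. Then $|\mathcal B|\le r(md+2)$, and $\mathcal Q_{\mathcal R'}$ has the same lexicographic maximum as $\mathcal Q_{\mathcal N}$ whenever $\mathcal R'\supset\mathcal B$.

Since $3\alpha|\mathcal B|<1$, Lemma 5 gives an accepted round with $\mathcal V\cap\mathcal B=\emptyset$. In that round, $\Psi_{\mathcal R\cup\mathcal B}(Y)=\Psi_{\mathcal R}(Y)$. So $(t,Y)$ is the lexicographic maximum of $\mathcal Q_{\mathcal R\cup\mathcal B}$, and hence of $\mathcal Q_{\mathcal N}$. The round required in step 2 therefore exists. By Lemma 1(i), the output satisfies
$$\max_{j\in\mathcal M}f_j(x)=\Psi_{\mathcal N}(Y)\le\mathrm{opt}(\mathsf H).\tag{11}$$

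**Step 1 of Algorithm 2.** By duality, $\nu(\mathcal R)$ is the largest $L_1$ distance from a pixel to the convex hull of $A(\mathcal R)$. We show that $\nu(\mathcal S)\le C\omega_*$. This is clear if $\omega_*\ge\omega_0$, because $\nu(\mathcal S)\le4$.

Otherwise, build $P$ from $x^*$ as in (4). By Lemma 5, the values $x^*(\mathcal V)$ of the accepted rounds add up to at most $3\alpha Tr=T/4$. Take a round with $x^*(\mathcal V)\le1/4$, and let $(j,y)$ be its maximizer. Then $D_j=0$, and $D_i\ge\nu(\mathcal R)$ outside $\mathcal V$. By (4), $p_j(\mathcal V)\le1/2$ and
$$\nu(\mathcal R)/2\le\sum_iP_{ij}D_i\le7\omega_*.$$

**Steps 2 and 3.** The distance to the convex set $\{A\gamma:0\le\gamma\le x\}$ is a convex, 1-Lipschitz function. Together with (11) and $\mathcal S\subset\mathcal M$, this shows that every $x$ in step 2 satisfies
$$f(x)\le\mathrm{opt}(\mathsf H)+\nu(\mathcal S)\le C\omega_*.$$

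Let $t^*\ge0$ be the largest accepted value of $\Psi_{\mathcal N}(Y)$. By Theorem 2 and (11), every accepted round satisfies
$$f_j(x')\le t^*+C\varepsilon'\omega_*\quad(j\notin\mathcal V),\qquad f_j(x')\le C\omega_*\quad(j\in\mathcal V).$$
Each $j$ is a violator in at most a fraction $3\varepsilon'$ of these rounds. By convexity, the average $\bar x$ satisfies $f(\bar x)\le t^*+C\varepsilon'\omega_*$. The last use of Theorem 2 changes only the constant, so
$$\|A-AX\|_1\le t^*+C\varepsilon'\omega_*.$$
In particular, $\omega_*\le t^*+\sigma+C\varepsilon'\omega_*$, which gives $\omega_*\le2(t^*+\sigma)$. The claimed inequalities follow when $2C\varepsilon'\le\varepsilon$.

**Cost.** We bound the three families of violator sets by the counting fact.

- In step 1 of Algorithm 2, the sets are cut out by halfspaces, so $F\le(n+1)^{d+1}$.

- In step 2, the support of $x'$ has at most $\ell=O(rd\varepsilon^{-2}\log(2rd/\varepsilon))$ elements, whatever the size of $\mathcal R$. Fix this support. The hyperplanes $y^\top a_i=0$ indexed by it subdivide the cube. The maximum in (1) is attained at one of the at most $U=(\ell+2d)^d$ vertices of the subdivision. So $\{j:f_j(x')>t\}$ is determined by $nU$ affine functions of $(x',t)$, and $F\le(n+1)^\ell(nU+1)^{\ell+1}$.

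- In Algorithm 1, there are at most $(n+1)^{md}$ choices of which numbers $y_j^\top a_i$ are positive. For each choice, $c_i(Y)-\lambda$ is linear in $(Y,\lambda)$. Finally, fewer than $r$ indices of $\mathcal R$ are removed from $\{i:c_i(Y)>\lambda\}$. So $F\le(n+1)^{2md+1+r}$.

All sample sizes and expected numbers of rounds are therefore $\mathrm{poly}(r,d,1/\varepsilon,\log n)$, and so is the support size of $\bar x$.

The lexicographic maximum in Algorithm 1 takes $md+1$ LPs of size $\mathrm{poly}(|\mathcal R|,m,d)$, because the maximum over $\mathcal E$ in $\Psi_{\mathcal R}$ equals $\min_{\lambda\ge0}\big(r\lambda+\sum_{i\in\mathcal R}(c_i(Y)-\lambda)^+\big)$. Every other task is a call to Theorem 2 or a pass over the pixels with at most one small LP per pixel. ∎

## Appendix D. Proof of Theorem 4

Both parts use one construction. Let $\mathcal Z,\mathcal B\subset\mathbb R^p\setminus\{0\}$ be finite nonempty sets, symmetric about the origin, with $\|z\|_1\le1$ on $\mathcal Z$ and $\|b\|_\infty=1$ on $\mathcal B$. Write $\mathbb E$ for the uniform average over $z\in\mathcal Z$. For $\varepsilon\ge0$, let $N^*$ be the smallest support size of a probability distribution $\rho$ on $\mathcal Z\cup\{0\}$ such that
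$$\mathbb E_\rho|b^\top z|\ge\mathbb E|b^\top z|-2\varepsilon\quad\text{for all }b\in\mathcal B.\tag{12}$$

For $b\in\mathcal B$, choose a signed unit coordinate vector $e(b)$ with $b^\top e(b)=1$, and put
$$t_b=\tfrac12\mathbb E[\operatorname{sign}(b^\top z)\,z]+e(b).$$
For a probability vector $h\in\mathbb R^r$ and a parameter $\mu>0$, define
$$a(h,z)=\tfrac12\Big(h,\ \ \tfrac1{2p}\mathbf 1+\mu z,\ \ \tfrac1{2p}\mathbf 1-\mu z\Big)\in\mathbb R^{r+2p}.$$
Let $A$ have the following columns:

- $a(e_k,0)$ for $k\le r$;
- $a(e_k,z)$ for $k<r$ and $z\in\mathcal Z$;
- $a((e_k+e_r)/2,\,t_b)$ for $k<r$ and $b\in\mathcal B$.

For small $\mu$, this matrix is normalized. It follows the LMM with endmembers $a(e_k,0)$, pure pixels, and $\|V\|_1\le3\mu/2$.

**Lemma 6.** *For all sufficiently small $\mu$, every $x\in\mathcal X$ with $f(x)\le(1+\varepsilon)\,\mathrm{opt}(\mathsf H)$ has at least $(r-1)N^*$ nonzero entries.*

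*Proof.* Give weight $1/|\mathcal Z|$ to each column of the second kind, and weight one to $a(e_r,0)$. This represents every endmember exactly, and hence every column of the second kind within $\mu$. For a column of the third kind, use the coefficients $(1+\operatorname{sign}(b^\top z))/(2|\mathcal Z|)$ on $a(e_k,z)$ and $1/2$ on $a(e_r,0)$. The residual is $\mu$. Thus $\mathrm{opt}(\mathsf H)\le\mu$.

Suppose that the lemma fails along a sequence $\mu\to0$. Pass to a subsequence on which $x$ and all the minimizers $\gamma_j$ converge. The limit $x$ still has fewer than $(r-1)N^*$ nonzero entries. Write column $i$ as $a(h_i,z_i)$. The first block of the residual, and the difference of its last two blocks, give in the limit
$$\sum_i\gamma_j(i)h_i=h_j,\qquad\Big\|z_j-\sum_i\gamma_j(i)z_i\Big\|_1\le1+\varepsilon.\tag{13}$$

Taking $h_j=e_k$ shows that $x$ gives weight at least one to the columns with $h_i=e_k$. Since $\mathbf 1^\top x\le r$, each of these $r$ weights equals one, and the columns of the third kind have weight zero. For each $k<r$, we thus obtain a distribution $\rho_k$ on $\mathcal Z\cup\{0\}$.

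Apply (13) to the column of the third kind indexed by $(k,b)$. Its representation uses only columns with $h_i\in\{e_k,e_r\}$. Taking the inner product with $b$ gives
$$\tfrac12\mathbb E|b^\top z|+1-\mathbb E_{\rho_k}(b^\top z)^+\le1+\varepsilon.$$
Adding the inequalities for $b$ and $-b$ shows that $\rho_k$ satisfies (12). Hence $x$ has at least $(r-1)N^*$ nonzero entries, a contradiction. ∎

It remains to bound $N^*$ in each case.

**Part (i).** Let $m$ be the largest power of two with $8m\le d$. Then $m>d/16\ge\varepsilon^{-2}$. Let $S$ be a Hadamard matrix of order $m$. Take $p=2m$ and
$$\mathcal Z=\{\pm\tfrac12(e_i,S_{ij}e_j):1\le i,j\le m\},\qquad\mathcal B=\{-1,0,1\}^{2m}\setminus\{0\}.$$
Since $r+4m\le d$, we may pad $A$ with zero rows.

Let $\rho$ satisfy (12) with support size $N^*$, and let $\rho_{ij}$ be the mass of the pair $\pm\frac12(e_i,S_{ij}e_j)$. For $b=(u,v)$ with $u,v\in\{\pm1\}^m$, this pair has $|b^\top z|=(1+S_{ij}u_iv_j)/2$. Since $|u^\top Sv|\le m^{3/2}$, condition (12) gives
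$$-\sum_{i,j}\rho_{ij}S_{ij}u_iv_j\le m^{-1/2}+4\varepsilon\le5\varepsilon.$$
Maximize over $u$ and average over $v$. Khintchine's inequality, with constant $1/2$, yields
$$\sum_i\Big(\sum_j\rho_{ij}^2\Big)^{1/2}\le10\varepsilon.\tag{14}$$

Call a row of $(\rho_{ij})$ *light* if it has at most $4N^*/m$ nonzero entries. At least $3m/4$ rows are light. Apply (12) to $b=(u,0)$, where $u$ is the indicator vector of the light rows. It shows that these rows have total mass at least $3/4-4\varepsilon\ge1/2$. By the Cauchy–Schwarz inequality and (14),
$$\tfrac12\le10\varepsilon\sqrt{4N^*/m}.$$
Hence $N^*\ge m/(1600\varepsilon^2)$, and $(r-1)N^*\ge10^{-5}rd/\varepsilon^2$.

**Part (ii).** Take $p=2$ and $\varepsilon=0$. Let $\mathcal Z$ be the vertices of a regular $2m$-gon of radius $1/\sqrt2$ centered at the origin. Let $\mathcal B$ consist of the $2m$ directions orthogonal to these vertices, scaled to $\|b\|_\infty=1$. For $r=2$, the matrix $A$ has six rows and $4m+2$ columns.

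Condition (12) is now homogeneous in $b$, so we may rescale each $b$ to unit Euclidean length. Then $\sum_b|b^\top z|$ takes the same value for every $z\in\mathcal Z$, and vanishes at $z=0$. Summing (12) over $b$ therefore forces equality for every $b\in\mathcal B$.

Both sides of (12) are linear on each cone between consecutive directions of $\mathcal B$, so they agree on all of $\mathbb R^2$. The right side fails to be differentiable along the line orthogonal to each $z\in\mathcal Z$. The left side can do so only if $\rho$ gives positive mass to $z$ or $-z$. Thus $N^*\ge m$, and Lemma 6 completes the proof. ∎
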